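# A 2 + ε approximation for the k-MST problem with many quotas, in fixed-parameter time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a minimum tree that spans a prescribed number of vertices from each of $g$ groups (the covering Steiner problem). For any $\epsilon>0$ we give a deterministic $(2+\epsilon)$-approximation algorithm whose running time is $f(g,\epsilon)$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis, no factor below 2 is possible in such time. The algorithm also gives the factor $2+\epsilon$ for metric tours, provided each quota may be missed by an $\epsilon$ fraction.

## 1 Introduction

In the *covering Steiner problem* we are given a connected undirected graph on $n$ vertices with non-negative edge costs, a root $r$, groups $V_1,\dots,V_g\subseteq V$, which may overlap, and quotas $k_i\le|V_i|$. We seek a cheapest tree that contains $r$ and at least $k_i$ vertices of each $V_i$. The rooted k-MST problem is the case $g=1$, $V_1=V$.

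For k-MST, the constant factor of Blum, Ravi and Vempala [3] was lowered to 3 by Garg [6]. Arora and Karakostas [2] obtained $2+\epsilon$ by guessing $O(1/\epsilon)$ vertices of the optimum and discarding every vertex far from them. Garg [7] later reached 2 without this enumeration, and Gholami et al. [8] recently went below 2. For many groups, all the published ratios we know of grow with $g$. Polylogarithmic ratios appear in [14, 11], and $O(\log^2 g)$ in [10]. In polynomial time such growth is unavoidable under standard assumptions [13].

Guessing is a natural tool for several quotas. But each quota brings its own rounding error, so the number of guessed vertices grows with $g$, and $g$ enters the exponent of $n$. We ask what ratio can be achieved when the exponent must stay fixed.

The answer is 2. We give a $(2+\epsilon)$-approximation that runs in time $f(g,\epsilon)$ times a fixed polynomial (Theorem 3.1). The matching lower bound, under the Exponential Time Hypothesis (ETH), is essentially the one of Lokshtanov et al. [15] for multidimensional knapsack. We include a short proof (Theorem 4.1).

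One might expect a larger constant, because two unrelated effects each cost a factor 2. The first is the usual loss of the primal-dual method. The second is that a fixed-parameter search matches the vertex counts of the optimum only approximately, so it needs a second trip from the root to make up the shortfall. We show that these losses fall on different parts of the optimum. Let $T_0$ be a subtree of the optimum that has few leaves and passes close to all its vertices. The primal-dual method loses nothing on $T_0$, and pays $2\,OPT-\mathrm{cost}(T_0)$. The second trip needs little more than $T_0$.

Two procedures carry this out. LIST replaces guessing. It produces a short list of vertex sets, one of which is a good substitute for the correct guess, although it may lie far from the optimum. IMPROVE turns that set into a tree meeting all quotas, by local search on the cost plus a logarithmic barrier.

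LIST combines the recursion of Dreyfus and Wagner [5] with a metric version of Monien's representative families [16]. IMPROVE uses the moats of Goemans and Williamson [9], and its barrier is borrowed from interior-point methods. That the primal-dual tree loses nothing against a path is due to Chaudhuri et al. [4]. The monotonicity of payments that we use appears in [1, 8], and [8] also links small pieces of a tree to the guessed set.

## 2 The LP formulation

We work with the shortest-path metric $d$, and write $B(X,t)$ for the set of vertices within distance $t$ of $X$. Put $w_i(X)=|X\cap V_i|$ for a set $X$, and $w_i(y)=\sum_{v\in V_i}y_v$ for a vector $y$. Let $T^*$ be an optimum tree.

The case $OPT=0$ is easy to detect. Otherwise we try polynomially many scalings, so we may assume $1/2<OPT\le1$. Let $1/\epsilon$ be an integer, at least 20, and set
$$\mu=\epsilon/g,\qquad L=\epsilon^3\mu/40,\qquad \rho=\epsilon L/10 .$$

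LEMMA 2.1. *A tree of length $\Lambda$ whose edges have length at most $\lambda$ can be split into at most $\Lambda/\lambda+1$ edge-disjoint subtrees, called pieces, each of length at most $3\lambda$.*

*Proof.* Root the tree and take a lowest vertex whose subtree has length at least $\lambda$. Each branch at this vertex is shorter than $2\lambda$. Gather branches until their length reaches $\lambda$, remove them as a piece, and repeat. What remains at the end is the last piece. ∎

Our relaxation describes fractional trees that branch and end only in a set $U$, which plays the role of the guessed set of [2].

DEFINITION 1. *Let $s\in U\subseteq V$, and let $F\subseteq U\times U$ be a set of free arcs. An $(s,U,F)$-solution consists of numbers $x_{uv}\ge0$ and $y_v\in[0,1]$, supported on the arcs and vertices inside $B(U,\rho)$, with the following properties.*

1. *The flow $x$ is conserved at every vertex outside $U$.*
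2. *Suppose $s\notin S$ and no arc of $F$ enters $S$. Then the flow entering $S$ is at least $y_v$ for every $v\in S$, and it is at least 1 if $S$ meets $U$.*

*The cost of the solution is $d(x)=\sum d(u,v)x_{uv}$.*

By max-flow min-cut, these conditions form an LP of polynomial size. Below, walks may repeat vertices, even consecutively, and $V(F)$ denotes the set of ends of the arcs in $F$.

LEMMA 2.2. *Let $(x,y)$ be an $(s,U,F)$-solution, and take a family of walks whose pairs of ends form $F$. Declare some of their steps free, let $\hat F$ be the set of these steps, and put $\hat U=U\cup V(\hat F)$. Suppose the walks stay in $B(\hat U,\rho)$. Add one unit to $x$ for each step that is not free, and raise $y$ to 1 on any chosen vertices of the walks. The result is an $(s,\hat U,\hat F)$-solution.*

*Proof.* Conservation is clear. Suppose $s\notin S$ and no arc of $\hat F$ enters $S$. If a walk enters $S$, it brings a unit of flow. Otherwise no arc of $F$ enters $S$, so the old constraints apply. In that case, if $S$ contains a vertex of a walk, it also contains the first vertex of that walk, and so it meets $U$. ∎

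A *route* is a walk whose interior vertices are within $\rho/2$ of each other and within $\rho$ of its first vertex. A *frame at $s$* is a rooted tree whose nodes are labelled by vertices, the root by $s$, and whose edges are routes from parent to child. Labels may repeat. We write $|H|$ for the number of routes in a frame $H$, and $d(H)$ for their total length. Some interior occurrences of vertices are *marked*, and each vertex is marked at most once.

LEMMA 2.3. *For an integer $h^*=O(1/\rho)$ depending only on $\rho$, there is a frame $H_1$ at $r$ with marked set $V(T^*)$ and the following property. For every $D\subseteq V(T^*)$ there is a frame $H_2$ at $r$, with marked set $C_2\subseteq D$, such that*
$$w_i(C_2)\ge w_i(D)/h^*\ \text{ for all } i,\qquad d(H_1)+d(H_2)\le 2\,OPT+\epsilon .$$
*Both frames have at most $h^*$ routes and length at most 2.*

*Proof.* Root $T^*$ at $r$. Make each edge longer than $\rho/6$ a piece by itself, and split the rest into *short* pieces of length at most $\rho/2$. There are $O(1/\rho)$ pieces. Let $T_0$ be the smallest subtree containing $r$, the top vertex of every piece, and both ends of every long edge. Call these vertices and the branch vertices of $T_0$ *nodes*.

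A downward path changes pieces only at the top of a piece. So each segment of $T_0$ between consecutive nodes lies in one piece, together with all branches of $T^*$ that hang from its interior. Turn the segment into a route by making a detour around each such branch. For each node $u$ and each short piece, the branches of that piece hanging off $T_0$ at $u$, if there are any, give a route from $u$ to $u$. Finally, add the route $(u,u,u)$ at each node.

Every vertex of $T^*$ is now interior to a route, and we mark one such occurrence. This gives $H_1$. It has $O(1/\rho)$ routes and length $2\,OPT-d(T_0)$.

Given $D$, choose for each $i$ a route with the most marks in $D\cap V_i$. Keep only the marks of $D$ on the chosen routes, and remove the detours from all other routes. The detours of one route have length at most $\rho$. So the resulting frame $H_2$ has length at most $d(T_0)+g\rho\le d(T_0)+\epsilon$. ∎

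Put $\delta=\epsilon/(8h^{*2})$. Call a vertex set *$j$-thin* if, for every $t\in(0,1]$, each of its subsets with pairwise distances above $t$ has at most $7j/(\delta t)$ elements. The union of a $j$-thin set and a 1-thin set is $(j+1)$-thin.

LEMMA 2.4. *If $(x,y)$ is an $(s,U,\emptyset)$-solution of cost at most 3, then $\{v:y_v>\delta\}$ is 1-thin. So is the vertex set of any frame of length at most 3.*

*Proof.* Take $m$ such vertices with pairwise distances above $t$. Their balls of radius $t/2$ are disjoint, and at most one contains $s$. In each of the others, every concentric ball receives flow at least $\delta$. Hence $(m-1)\delta t/2\le3$. For a frame, apply this to the solution that sends one unit along each route. ∎

## 3 The algorithm

### 3.1 Procedure LIST

For $0\le h\le h^*$ define
$$\sigma_h=\rho\left(\delta\,3^{-3/\delta}/36\right)^h,\qquad M_h=\frac{7(h^*+2)}{\delta\sigma_h}.$$
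We compute a list $\mathcal L_h(s)$ for each $h$ and each vertex $s$. Every list begins with the single set $\{s\}$, and for $h=0$ nothing is added. For $h\ge1$ we form the long list
$$\mathcal M=\{U'\cup U'' : U'\in\mathcal L_{h-1}(s),\ U''\in\mathcal L_{h-1}(s'),\ s'\in V\}$$
and call BRANCH$(\emptyset)$.

**BRANCH$(O)$.** If $|O|>M_h$, return. Otherwise do the following for every $F\subseteq O\times O$ and every vector $(a_1,\dots,a_g)$ whose entries are 0 or powers of $1/(1-\delta)$ in $[1,n]$.

1. Over all $U\in\mathcal M$, find one cheapest $(s,U\cup V(F),F)$-solution $(x,y)$ such that
$$y=0\text{ on }B(O,12\sigma_h),\qquad w_i(y)\ge(1-\delta)^{3h-2}a_i\ \text{ for all } i .$$
If there is none, go on to the next choice. Otherwise add its set $U\cup V(F)$ to $\mathcal L_h(s)$.
2. For each $i$ with $w_i(y)>0$, call a vertex $u$ *$i$-heavy* if $B(u,2\sigma_h)$ carries at least a $\delta/M_h$ fraction of $w_i(y)$. Take a maximal set of $i$-heavy vertices with pairwise distances above $4\sigma_h$, and call BRANCH$(O\cup\{u\})$ for each of its members $u$.

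The maximal set in step 2 has at most $M_h/\delta$ members, because their balls are disjoint. None of them is in $O$. So the recursion has depth at most $M_h+1$, and both the number of calls and the length of the list are at most $(2+\log n)^{f_0(g,\epsilon)}$ for a computable $f_0$. This bound does not depend on $|\mathcal M|$.

The idea is that the solution of step 1 can replace part of the optimum, unless it counts many vertices near those that the rest of the solution needs. If it does, step 2 finds a place where this happens. Near such places we keep the routes of the optimum, and represent them by free arcs.

DEFINITION 2. *Let $H$ be a frame at $s$ with marked set $C$, and let $Y\supseteq C$. An $h$-substitute for $H$ on $U$, avoiding $Y$, consists of a family $\mathcal P$ of at most $1/\sigma_h$ routes with marked set $C'\subseteq C$, and an $(s,U,F)$-solution $(x,y)$, where $F$ is the set of pairs of ends of $\mathcal P$. We require that*

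*(i) $d(x)+d(\mathcal P)\le d(H)+8\delta|H|$;*

*(ii) $w_i(y)\ge(1-\delta)^{3h}\,w_i(C\setminus C')$ for all $i$;*

*(iii) $y=0$ on $B(Y,\sigma_h)$.*

LEMMA 3.1. *Let $H$ be a frame at $s$ with $|H|\le h\le h^*$ and $d(H)\le2$. Let $Y$ be an $(h^*-h+2)$-thin set containing its marked set $C$. Then $H$ has an $h$-substitute avoiding $Y$ on some member of $\mathcal L_h(s)$.*

*Proof.* We use induction on $h$. If $H$ has no routes, take the zero solution on $\{s\}$. Otherwise $H$ consists of a route $P$ from $s$ to some $s'$, a frame $H'$ at $s$, and a frame $H''$ at $s'$. Each of these two frames has at most $h-1$ routes.

**Joining.** Take an $(h-1)$-substitute $(\mathcal P',x',y')$ for $H'$ on $U'\in\mathcal L_{h-1}(s)$, avoiding $Y$. Its total cost is at most 3, so $\{v:y'_v>\delta\}$ is 1-thin by Lemmas 2.2 and 2.4. Take an $(h-1)$-substitute $(\mathcal P'',x'',y'')$ for $H''$ on $U''\in\mathcal L_{h-1}(s')$, avoiding the union of this set and $Y$. Put
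$$U=U'\cup U'',\quad \mathcal P=\mathcal P'\cup\mathcal P''\cup\{P\},\quad x=x'+x'',\quad y=(1-\delta)(y'+y'').$$

Since $y'+y''\le1+\delta$, we have $y\le1$. The pair $(x,y)$ is a solution with source $s$ on $U\in\mathcal M$, whose free arcs are the pairs of ends of $\mathcal P$. Indeed, a set that contains $s'$ but not $s$ is entered by the free arc $(s,s')$, and for a set containing neither vertex the two constraints add up. Moreover, $y$ vanishes on $B(Y,\sigma_{h-1})$, $|\mathcal P|\le3/\sigma_{h-1}$, and
$$d(x)+d(\mathcal P)\le d(H)+8\delta(|H|-1)\le3 .$$

**Cutting.** Call $O$ *good* if its points are within $4\sigma_h$ of $Y$ and have pairwise distances above $10\sigma_h$. Their nearest points in $Y$ are more than $2\sigma_h$ apart, so a good set has at most $M_h$ points. The empty set is good. Let $O$ be a largest good set on which BRANCH is called.

Let $c(t)$ be the number of steps of $\mathcal P$ that enter $B(O,t)$. Then $\int c(t)\,dt\le d(\mathcal P)\le3$. The ends of the interval $[12\sigma_h,\ \delta\sigma_{h-1}/3]$ have ratio $3^{3/\delta}$, so some $t$ in it satisfies $t\,c(t)\le\delta$. This $t$ also satisfies $t|\mathcal P|\le\delta$ and $t\le\rho/2$.

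A *run* is a maximal sequence of consecutive interior vertices of a route of $\mathcal P$ that lie in $B(O,t)$. There are at most $|\mathcal P|+c(t)\le2\delta/t\le1/\sigma_h$ runs. For a run $q,\dots,q'$, let $o$ and $o'$ be points of $O$ nearest to $q$ and $q'$. Create the new route $o,q,\dots,q',o'$, which inherits the marks of the run. In the old route, replace the run by a free step $(o,o')$. This adds at most $4t$ to the total length of the steps that are not free. Over all runs the increase is at most $8\delta$.

Let $\hat{\mathcal P}$ be the family of new routes, $\hat C$ its marked set, and $\hat F$ its set of pairs of ends. Apply Lemma 2.2 to the modified old routes, raising $y$ to 1 on their remaining marks, where it was 0. We obtain an $(s,U\cup V(\hat F),\hat F)$-solution $(\hat x,\hat y)$ with
$$d(\hat x)+d(\hat{\mathcal P})\le d(H)+8\delta|H|,\qquad w_i(\hat y)\ge(1-\delta)^{3h-2}\,w_i(C\setminus\hat C).$$
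The vector $\hat y$ vanishes on $B(O,12\sigma_h)$. This is because that set lies in $B(Y,\sigma_{h-1})$, and the remaining marks lie outside $B(O,t)$.

**Replacing.** Consider step 1 of BRANCH$(O)$ for $F=\hat F$, with each $a_i$ the largest allowed value not exceeding $w_i(C\setminus\hat C)$. The solution $(\hat x,\hat y)$ is a candidate. So the step finds some $(\tilde x,\tilde y)$, on a set that contains $V(\hat F)$ and is added to the list, such that
$$d(\tilde x)\le d(\hat x),\qquad w_i(\tilde y)\ge(1-\delta)^{3h-1}\,w_i(C\setminus\hat C).$$

Suppose that for some $i$ more than $\delta\, w_i(\tilde y)$ of the weight $w_i(\tilde y)$ lies in $B(Y,\sigma_h)$. By thinness, this set is covered by at most $M_h$ balls of radius $2\sigma_h$ centred in $Y$. One of these centres is $i$-heavy, so step 2 branches on an $i$-heavy vertex $u$ within $4\sigma_h$ of it. The ball $B(u,2\sigma_h)$ meets the support of $\tilde y$, so $d(u,O)>10\sigma_h$. Thus $O\cup\{u\}$ is good, contrary to the choice of $O$.

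We may therefore set $\tilde y$ to zero on $B(Y,\sigma_h)$ and lose at most a $\delta$ fraction of each $w_i(\tilde y)$. Together with $\hat{\mathcal P}$, this is the required substitute. ∎

The vertices of $T^*$ that a substitute gives up remain uncounted. The second frame uses them to repair the shortfall.

LEMMA 3.2. *For some $U_1,U_2\in\mathcal L_{h^*}(r)$ there is an $(r,U_1\cup U_2,\emptyset)$-solution $(x,y)$ with $d(x)\le2\,OPT+3\epsilon$ and $w_i(y)\ge k_i$ for all $i$.*

*Proof.* The set $V(T^*)$ is 1-thin. Take a substitute for $H_1$ that avoids it. Let $y^1$ be its vertex vector, $C'$ its marked set, and $D=V(T^*)\setminus C'$. Obtain $H_2$ from Lemma 2.3 for this $D$, and take a substitute for $H_2$ that avoids $V(T^*)\cup\{v:y^1_v>\delta\}$.

Join the two as in the preceding proof, with $s=s'=r$. Then use Lemma 2.2 to add all their routes and marks. The cost is at most $d(H_1)+d(H_2)+16\delta h^*\le2\,OPT+3\epsilon$. The two marked sets are disjoint, and both vertex vectors vanish on them. Hence
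$$w_i(y)\ge w_i(C')+(1-\delta)^{3h^*+1}\left(1+\frac1{h^*}\right)w_i(D)\ge w_i(C')+w_i(D)\ge k_i ,$$
where the second inequality holds because $(3h^*+1)\delta\le1/(h^*+1)$. ∎

### 3.2 Procedure IMPROVE

This procedure is given a set $U\ni r$ and works inside $B=B(U,\rho)$. It gives up if $B$ does not meet the quotas. Until its last step it uses the truncated lengths $\ell=\min(d,L)$.

**Moats.** The subroutine takes edge lengths on $B$, a set of *terminals* $A\supseteq U$, and numbers $p_v\ge0$. Terminals have infinite credit, and every other vertex $v$ has credit $p_v$. Order the vertices with $r$ first, then the rest of $U$, then the rest of $A$, then the others.

The load of an edge is the sum of the variables $z_S$ over the sets $S$ that it leaves. All $z_S$ are initially 0. An edge is *tight* when its load equals its length, and the components of the tight edges are *clusters*. A cluster is *active* if it contains a vertex with credit left. Each active cluster $S$ raises $z_S$ at unit rate, and its first vertex with credit pays for this. We stop when one cluster remains. Let $\pi_v$ be the total payment of $v$, and let $Z=\sum_{v\ne r}\pi_v=\sum_{S\not\ni r}z_S$.

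Take a spanning tree of tight edges in which every cluster that ever formed is connected. As long as exactly one tree edge leaves some set that was once an inactive cluster, delete the vertices of that set. Return the remaining tree $R$, which contains $A$.

**Local search.** We maintain a tree $T$ with $U\subseteq V(T)\subseteq B$, starting from any spanning tree of $B$. Put
$$b_i(T)=w_i(V(T))-k_i+1,\qquad \Phi(T)=\ell(T)-\mu\sum_i\ln b_i(T),$$
with $\Phi(T)=\infty$ if $T$ misses a quota. If $T$ has no edges we stop. Otherwise one round is as follows.

1. Split $T$ into pieces $K_1,\dots,K_N$ of length at most $3L$, where $N\le\ell(T)/L+1$. Let $A$ consist of $U$ and the fewer than $N$ vertices that belong to several pieces.
2. Define $\mathrm{val}(X)=\mu\sum_i w_i(X)/b_i(T)$ and $p_v=(1-2\epsilon)\,\mathrm{val}(\{v\})/2$.
3. For each $j$, let $\ell_j$ be $\ell$ with the edges of $T$ outside $K_j$ set to zero. Grow moats for $\ell_j$ to obtain a tree $R_j$.
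4. Form two kinds of candidates. The *exchange* $T_j$ is a spanning tree of $R_j\cup\bigcup_{m\ne j}K_m$. For the *additions*, split each $R_j$ into pieces by Lemma 2.1, with lengths $\ell_j$ and $\lambda=L$. For each piece, take a spanning tree of the union of $T$, the piece, and a link of length at most $\rho$ from the piece to $U$.
5. Move to a candidate that lowers $\Phi$ by more than $\rho$. If there is none, stop.

On stopping, we return a minimum spanning tree of $V(T)$ under $d$.

Initially $\Phi\le nL$, and always $\Phi\ge-\epsilon\ln(n+1)$. So the number of rounds is polynomial in $n$, $g$ and $1/\epsilon$, and the output meets every quota.

#### 3.2.1 The lower and upper bounds

LEMMA 3.3. *(a) The length of $R$ is at most $2Z-2p(B\setminus V(R))$. (b) If some edge lengths are decreased, no payment $\pi_v$ with $v\ne r$ increases.*

*Proof.* (a) Fix a moment of the growth and contract the current clusters in $R$. The result is a tree with no inactive leaf. So the degrees of its $m$ active nodes sum to at most $2(m-1)$, and one of these nodes contains $r$. The edges of $R$ are tight, so integrating over time bounds its length by $2\sum z_S$, taken over the sets $S\not\ni r$ that meet $R$. The deleted vertices form a union of inactive clusters. They paid all their credit to sets disjoint from $R$, which proves (a).

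(b) Run both processes together, letting each continue after one cluster remains; from then on only $r$ pays. We claim that the process with shorter edges always has coarser clusters, at least as much credit at every vertex, and at least as much load on every edge between two of its clusters.

Suppose this holds at the start of an interval between events. A vertex that pays in the process with shorter edges either pays in the original process or has no credit there. A vertex whose cluster is active in the original process also lies in an active cluster of the other. So the comparisons of credits and loads persist. Consequently, an edge that becomes tight in the original process has both ends in one cluster of the other. This proves the claim, and also that each vertex other than $r$ pays no more. ∎

Fix a round. Let $\pi$ and $Z$ refer to the lengths $\ell$, and let $\pi^j$ and $Z_j$ refer to $\ell_j$, with the same terminals, credits and order. Put $\bar p=p(B\setminus V(T))$.

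LEMMA 3.4. *Every $(r,U,\emptyset)$-solution $(x,y)$ satisfies $2Z\le\ell(x)+2\sum_{v\in B}p_v(1-y_v)+2\rho N$.*

*Proof.* Suppose that at some moment $m$ clusters meet $U$. Their total inflow is at least $m-1$. Their total outflow equals their total inflow, since flow is conserved at all other vertices. Any other active cluster has equal inflow and outflow, each at least $y_v$, where $v$ is its payer. Loads never exceed lengths, so integration gives
$$\ell(x)\ge2\sum_{v\in U\setminus\{r\}}\pi_v+2\sum_{v\notin U}\pi_vy_v .$$
A non-terminal has $\pi_v\le p_v$. A terminal outside $U$ shares a cluster with a vertex of $U$ by time $\rho$, so it has $\pi_v\le\rho$. The lemma follows. ∎

The next lemma says that the $N$ local problems together are no more expensive than the global one.

LEMMA 3.5. $\sum_j(Z_j-\bar p)\le Z-\bar p$.

*Proof.* For $v\notin V(T)$ we have $\pi_v^j\le\pi_v\le p_v$, so $\sum_j(\pi^j_v-p_v)\le\pi_v-p_v$.

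A non-terminal $v\in V(T)$ lies in exactly one piece $K_m$. For $j\ne m$ it shares a cluster with a terminal from time 0 and pays nothing. Hence $\sum_j\pi_v^j\le\pi_v$.

It remains to compare the payments of $A\setminus\{r\}$. Their total rate is the number of clusters meeting $A$, minus 1. Fix a time, and let $\mathcal Q$ be the partition of $A$ given by the clusters for $\ell$. To *merge along a piece* is to unite all parts that meet it. Let $\mathcal Q_j$ arise from $\mathcal Q$ by merging along every piece except $K_j$. By the proof of Lemma 3.3(b), the rate for $\ell_j$ is at most $|\mathcal Q_j|-1$.

Merging along all pieces leaves one part, since $T$ is connected and pieces meet only in terminals. So every part of $\mathcal Q_j$ meets $K_j$. Now merge $\mathcal Q$ along $K_1,K_2,\dots$ in turn. The partition before step $j$ refines $\mathcal Q_j$, so that step removes at least $|\mathcal Q_j|-1$ parts. Thus $\sum_j(|\mathcal Q_j|-1)\le|\mathcal Q|-1$, and we integrate over time. ∎

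Define the *gain* of the $j$-th exchange as
$$\gamma_j=\ell(K_j)-\ell_j(R_j)+2p(V(T_j))-2p(V(T)).$$

LEMMA 3.6. *In the last round, $\gamma_j\le7\epsilon L$ for every $j$.*

*Proof.* Write $\kappa=\ell(K_j)\le3L$ and $q=\ell_j(R_j)$. Put $G=\mathrm{val}(V(T_j)\setminus V(T))$ and $E=\mathrm{val}(V(T)\setminus V(T_j))$. Then $\gamma_j=\kappa-q+(1-2\epsilon)(G-E)$.

Let $P$ be a piece of $R_j$, and let $G_P=\mathrm{val}(V(P)\setminus V(T))$. The addition of $P$ was rejected, and $\sum\ln(1+a_i)\ge\ln(1+\sum a_i)$ for $a_i\ge0$. Hence
$$\mu\ln(1+G_P/\mu)\le\ell_j(P)+2\rho\le4L .$$
It follows that $G_P\le(1+4L/\mu)(\ell_j(P)+2\rho)$. Summing over the at most $q/L+1$ pieces gives
$$G\le(1+\epsilon)q+3\rho .$$

We may assume $\gamma_j>0$. The last bound then yields $\epsilon q+(1-2\epsilon)E\le\kappa+3\rho\le4L$, and so $G+E\le6L/\epsilon$.

The relative changes $u_i=b_i(T_j)/b_i(T)-1$ therefore satisfy $\sum|u_i|\le6L/(\epsilon\mu)\le1/2$. In particular each integer $b_i(T_j)$ is positive, so $T_j$ meets the quotas. The exchange was rejected, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Thus
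$$\rho\ge\Phi(T)-\Phi(T_j)\ge\kappa-q+G-E-\frac{36L^2}{\epsilon^2\mu}.$$
The last fraction equals $0.9\,\epsilon L$, so $G-E\le q-\kappa+\epsilon L$. Therefore $\gamma_j\le2\epsilon(\kappa-q)+\epsilon L\le7\epsilon L$. ∎

LEMMA 3.7. *Suppose there is an $(r,U,\emptyset)$-solution $(x,y)$ with $d(x)\le3$ and $w_i(y)>k_i-1$ for all $i$. Then IMPROVE returns a tree that meets all quotas and costs at most $d(x)+O(\epsilon)$.*

*Proof.* The set $B$ meets the quotas, because $w_i(B)\ge w_i(y)$. We may assume that the final tree $T$ has an edge. By Lemma 3.3(a), $\gamma_j\ge\ell(K_j)+2\bar p-2Z_j$. Summing, and applying Lemmas 3.5 and 3.4, we get
$$\sum_j\gamma_j\ \ge\ \ell(T)+2\bar p-2Z\ \ge\ \ell(T)-\ell(x)-2\rho N+(1-2\epsilon)\,\mu\sum_i\frac{w_i(y)-w_i(V(T))}{b_i(T)} .$$
Each fraction is at least $-1$, and $g\mu=\epsilon$. By Lemma 3.6,
$$\ell(T)\le\ell(x)+\epsilon+8\epsilon LN\le\ell(x)+\epsilon+8\epsilon(\ell(T)+L).$$
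So $\ell(T)\le\ell(x)+O(\epsilon)$.

It remains to undo the truncation. The output $\hat T$ is a minimum spanning tree under both $d$ and $\ell$, so $\ell(\hat T)\le\ell(T)$. Let $\nu_t(X)$ be the number of components of a set $X$ under the edges of $d$-length at most $t$. Every vertex of $B$ is within $\rho$ of $U\subseteq V(T)$, so $\nu_t(V(T))\le\nu_{t-2\rho}(B)$. For $t\ge\rho$ every such component of $B$ meets $U$. So the total flow $X(t)$ on arcs longer than $t$ is at least $\nu_t(B)-1$. Hence
$$d(\hat T)-\ell(\hat T)=\int_L^\infty\big(\nu_t(V(T))-1\big)\,dt\le\int_{L-2\rho}^\infty X(t)\,dt\le d(x)-\ell(x)+\frac{2\rho\,d(x)}{L-2\rho}.$$
The last term is $O(\epsilon)$. ∎

### 3.3 Algorithm

THEOREM 3.1. *There is a deterministic algorithm that, for any $\epsilon_0>0$, approximates the covering Steiner problem with $g$ groups within a factor $2+\epsilon_0$. Its running time is $f(g,\epsilon_0)$ times a fixed polynomial in the input size, for a computable function $f$.*

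*Proof.* For each scaling we run LIST, and then IMPROVE on $U_1\cup U_2$ for all $U_1,U_2\in\mathcal L_{h^*}(r)$. We keep the cheapest tree, expand its edges into shortest paths, and take a spanning tree of the result.

By Lemmas 3.2 and 3.7, the correct scaling gives a tree of cost $2\,OPT+O(\epsilon)$, where $OPT>1/2$. It suffices to take $\epsilon$ to be a small constant multiple of $\min(\epsilon_0,1)$.

For each scaling, the number of LPs and of calls to IMPROVE is at most $n^2(2+\log n)^{K}$, where $K$ depends only on $g$ and $\epsilon$. Since $(2+\log n)^K\le K^{O(K)}n$, the running time is as claimed. ∎

## 4 The factor 2 is best possible

We use the following theorem of Guruswami et al. [12]. Consider systems of $m$ constraints, each on two variables with values in $\{1,\dots,N\}$. Under ETH there is a constant $\beta<1$ with this property: no algorithm running in time $f(m)N^{O(1)}$, with $f$ computable, distinguishes satisfiable systems from those in which at most $\beta m$ constraints can hold together.

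THEOREM 4.1 (cf. [15]). *Assume ETH and fix $\epsilon>0$. No algorithm running in time $f(g)n^{O(1)}$, with $f$ computable, approximates the covering Steiner problem within $2-\epsilon$. This holds even on trees with edge costs 0 and 1 and disjoint groups.*

*Proof.* Choose a constant $c$ with $\beta^c<\epsilon$. A *class* is a $c$-tuple of constraints. For each class, and each assignment to its variables that satisfies its constraints, join a *hub* to $r$ by an edge of cost 1. All group members are leaves attached to hubs at cost 0.

Each class has a group with quota 1, which has one leaf at each hub of the class. Each ordered pair $(I,I')$ of distinct classes has, for each variable that they share, a group with quota $N$. A hub of $I$ that gives this variable the value $a$ carries $a$ leaves of the group. A hub of $I'$ that gives it the value $a'$ carries $N-a'$ leaves. The number of groups depends only on $m$ and $c$.

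A satisfying assignment gives a feasible tree of cost $m^c$. Conversely, a feasible tree uses a hub of every class. If it uses exactly one hub from each of $I$ and $I'$, then the quotas for $(I,I')$ and $(I',I)$ force these hubs to agree. So one assignment satisfies all the classes that use a single hub. In the second case of [12] there are at most $\beta^cm^c$ such classes. Every feasible tree then costs at least $(2-\beta^c)m^c>(2-\epsilon)m^c$. ∎

## 5 The metric tour problem

Suppose now that we seek a shortest tour through $r$ that meets the quotas, in a metric. Scale its length $OPT_{\rm tour}$ into $(1/2,1]$. The tour itself can be cut into a frame with $O(1/\rho)$ routes, length $OPT_{\rm tour}$, and all its vertices marked. We take $h^*$ to be at least this number of routes.

By Lemmas 3.1 and 2.2, some $U\in\mathcal L_{h^*}(r)$ carries a solution of cost at most $OPT_{\rm tour}+\epsilon$ with $w_i(y)\ge(1-\epsilon)k_i$ for all $i$. Apply Lemma 3.7 with the quotas $\lceil(1-\epsilon)k_i\rceil$, then double and shortcut the tree. This proves the following.

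COROLLARY 5.1. *For any $\epsilon_0>0$, within the time bound of Theorem 3.1, one can find a tour of length at most $(2+\epsilon_0)OPT_{\rm tour}$ that visits at least $(1-\epsilon_0)k_i$ vertices of each group.*

## 6 Conclusions

The factor $2+\epsilon$ that guessing gives for one quota can be achieved for any number of quotas, with neither $g$ nor $1/\epsilon$ in the exponent of $n$. Under ETH it cannot be improved in such time, although it can be improved for a single quota [8].

Our function $f$ is doubly exponential in a polynomial of $g/\epsilon$, and we have not tried to reduce it. Polynomially bounded integer vertex weights can be simulated by leaves of cost 0, but our enumeration of the vectors $a$ does not handle weights given in binary. For tours that must meet the quotas in full, doubling the tree of Theorem 3.1 gives the factor $4+\epsilon$, and the proof of Theorem 4.1 gives the lower bound 2. We do not know the right constant there.
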